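\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Beyond the Leading Order in the Support Size of $\eps$-Capacity-Achieving Inputs for the Amplitude-Constrained AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_\eps(A)$ be the fewest mass points with which an input bounded by $A$ comes within $\eps$ nats of the capacity of the unit-variance additive white Gaussian noise (AWGN) channel. Barletta and Dytso found the order of $K_\eps(A)$ for $\eps=A^{-\beta}$, $\beta\ge1$, and placed it between orders $A\sqrt{\log A}$ and $A^{3/2}$ for $\eps=\rme^{-A}$. We prove that, for fixed $\beta\ge1$ and $A\to\infty$,
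\[
K_{A^{-\beta}}(A)=\frac{A}{\pi}\sqrt{\beta\log A}-\frac{\beta^2}{6\pi^2}\log^2A+o(\log^2A).
\]
We also prove that if $A\ge1$ and $\eps\le\exp(-c_1A^{2/3})$, with $c_1$ a large absolute constant, then $K_\eps(A)$ is either the support size of the capacity-achieving input or one less. This covers $\eps=\rme^{-A}$ for large $A$. Both results use the recently established counting law for the exact optimizer. For all $A\ge1$ and all sufficiently small $\eps$, we express $K_\eps(A)$ through the support of that optimizer with additive error $O(L\log L)$, where $L=\log(1/\eps)$.
\end{abstract}

\section{Introduction}
This paper concerns the real channel
\begin{equation}
Y=X+Z,
\end{equation}
in which the noise $Z\sim\mathcal N(0,1)$ is independent of the input and the input is confined to $[-A,A]$. The capacity
\begin{equation}
C(A)=\max_{|X|\le A}I(X;Y)
\end{equation}
is attained by a unique input law $P_{X^*}$, which has a finite number $K^*(A)$ of mass points \cite{Smith}. Its output is written $Y^*$.

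\subsection{Problem Formulation}
Barletta and Dytso \cite{BD} asked how many mass points are needed when a loss of $\eps>0$ nats is tolerated. They defined
\begin{equation}
K_\eps(A):=\min\big\{|\supp(P_X)|:\ \supp(P_X)\subset[-A,A],\ I(X;Y)\ge C(A)-\eps\big\}.
\end{equation}
Our aim is to determine this integer up to a small \emph{additive} error. A polynomial gap requires about $A\sqrt{\log A}$ points, and we resolve the count at the scale $\log^2A$. For an exponential gap and large $A$, we compare the count with $K^*(A)$ to within a single point.

\subsection{Literature Review}
The peak-limited channel goes back to Shannon \cite{Shannon}. Dytso, Yagli, Poor and Shamai \cite{DYPS} bounded $K^*(A)$ between orders $A$ and $A^2$, and Wang, Barletta and Dytso \cite{WBD} raised the lower bound to $A\sqrt{\log A}$. The exponent $4/3$ predicted in \cite{Mattingly,AM} has since been confirmed. Firdaus, Barletta and Dytso \cite{FBD} proved a lower bound of that order. Li \cite{Li} and Fan, Zou, Gao and Wang \cite{Fan} independently proved
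\begin{equation}\label{eq:43}
K^*(A)\sim\kappa A^{4/3},\qquad \kappa:=\frac{3}{4\pi}\Big(\frac{3\pi}{2}\Big)^{1/3}.
\end{equation}
The limiting distribution of the mass points is obtained in \cite{Fan} along all amplitudes, and in \cite{Li} along a special class of them.

The closest work on near-optimal inputs is \cite{BD}. Using the mixture approximation bounds of Ma, Wu and Yang \cite{MWY}, its main theorem shows that, for fixed $\beta\ge1$ and large $A$,
\begin{equation}\label{eq:BD}
K_{A^{-\beta}}(A)=\Theta\big(A\sqrt{\log A}\big),\qquad \Omega\big(A\sqrt{\log A}\big)\le K_{\rme^{-A}}(A)\le O(A^{3/2}).
\end{equation}
Since $K_\eps\le K^*$, the law \eqref{eq:43} reduces the last bound to $O(A^{4/3})$, but it gives no lower bound on $K_\eps$. Zhang \cite{Zhang} found that the best spacing among equally spaced, equiprobable inputs is asymptotic to $2\pi/\sqrt{\log A}$ (see the account in \cite{WBD}). This agrees with our leading term at $\beta=1$.

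Several of our tools are adapted from earlier work. Scaling the input by $\rme^{h(Y)}$ is done in \cite{Li,Fan}. Comparing the optimizer with its translates is done in \cite{Li}, and Lemma~\ref{lem:nest} is a variant of Lemma~2 and Proposition~6 there. Shifting a periodic extremizer by its smallest gap is a device from the theory of best quadrature formulae; see Zhensykbaev \cite{Zhen}. Lemma~\ref{lem:sturm} localizes Sturm's nodal-domain argument \cite{Angenent}. Estimates related to Lemma~\ref{lem:cut} appear in \cite[Lem.~5]{FBD} and \cite[Eq.~(3.2)]{Fan}.

\subsection{Outline and Contributions}
Section~\ref{sec:tools} develops the tools. Its main product is Proposition~\ref{prop:bulk}, a trade-off between entropy and the number of mass points in an interval, with an error that does not grow with the length of the interval.

Section~\ref{sec:main} states and proves Theorem~\ref{thm:main}. The theorem gives a formula for $K_\eps(A)$ at small $\eps$ that is uniform in $A\ge1$, a two-term expansion for polynomial gaps, and the bound $K_\eps\ge K^*-1$ for exponential gaps.

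Section~\ref{sec:concl} lists what remains open. The appendix proves two Fourier estimates.

\subsection{Notation}
Logarithms are natural and $h(\cdot)$ is differential entropy. The $\mathcal N(0,t)$ density is $\varphi_t$, with $\varphi=\varphi_1$, and $\ell$ is Lebesgue measure. For a signed measure $\sigma$, let $f_\sigma=\varphi*\sigma$. Measures are nonnegative unless called signed. We put $N_\mu(S)=|\supp(\mu)\cap S|$ and abbreviate sets by their defining conditions, as in $N_\mu(|x|>t)$. The length of an interval $I$ is $|I|$, and $\osc_Ig=\sup_Ig-\inf_Ig$. A mode is a local maximum. Throughout,
\[
L=\log(1/\eps),\qquad \bar\eps=1-\rme^{-\eps},\qquad \eta(t)=t\log t-t+1 .
\]
Constants implied by $O(\cdot)$ and $\asymp$ are absolute, and $c$ is a positive absolute constant that may change from line to line. In all estimates, the parameters $s$ and $\omega$ exceed a sufficiently large absolute constant.

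\section{Tools and Preliminaries}\label{sec:tools}
Call a signed measure $\sigma$ \emph{tame} if $\sup_x|\sigma|([x,x+1])=O(1)$. Each construction below is applied a bounded number of times, so this bound stays absolute. For tame $\sigma$, each fixed derivative of $f_\sigma$ is bounded, and
\begin{equation}\label{eq:tame}
|f_\sigma(y+iv)|=O(\rme^{v^2/2}),\qquad |f_\sigma(y)|=O\big(\rme^{-\dist(y,\supp\sigma)^2/2}\big).
\end{equation}
Conversely, a measure $\mu\ge0$ with $f_\mu=O(1)$ is tame.

On bounded subsets of $[0,\infty)$ we have $\eta(t)\asymp(t-1)^2$ and $|\eta(t)-\eta(t')|=O(|t-t'|^{1/2})$. Hence, if tame measures $\mu,\nu$ agree outside a union $S$ of $O(1)$ intervals, then
\begin{equation}\label{eq:local}
\int_{\dist(y,S)\ge s}|\eta(f_\mu)-\eta(f_\nu)|\,\rmd y=O(\rme^{-s^2/4}).
\end{equation}

\subsection{Unnormalized Inputs}
Local changes to an input are easier to make when its total mass is free. Define
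\[
F(\mu)=\int(f_\mu-f_\mu\log f_\mu),\qquad V=\rme^{h(Y^*)},\qquad \mu^*=VP_{X^*},
\]
and put $f^*=f_{\mu^*}$, $N^*=N_{\mu^*}$ and $U=\varphi*\log f^*$. A subscript shows the amplitude when needed. We quote the following facts.

\begin{prop}[Known properties of the optimizer]\label{prop:known}
Let $A\ge1$.
\begin{enumerate}
\item \cite{Smith} The measure $\mu^*$ is symmetric, $U\ge0$ on $[-A,A]$, and $U=0$ on $\supp(\mu^*)$.
\item \cite{Shannon,McK} $2A\le V\le2A+\sqrt{2\pi\rme}$.
\item \cite[Lem.~2]{FBD} With $z=\max\{|y|-A,0\}$,
\[
-2-\sqrt6\,z-z^2/2\le\log f^*(y)\le1-z^2/2 .
\]
\item \cite[Lem.~3.1]{Fan}, \cite[Prop.~7]{Li} For $|y|\le A$, $|f^*(y)-1|=O\big(\rme^{-c(A-|y|)^{2/3}}\big)$.
\item \cite[Thm.~1.2]{Fan} As $A\to\infty$, uniformly in $z\in[0,A]$,
\[
N^*(|x|>A-z)=\kappa z^{4/3}+o(A^{4/3}).
\]
\end{enumerate}
\end{prop}

In \cite{Fan}, Property 5 is phrased as convergence of the rescaled counting measures and of their total masses. The uniform version follows because the limit has no atoms.

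\begin{lem}\label{lem:unnorm}
$K_\eps(A)$ is the least number of atoms of a discrete measure $\mu$ on $[-A,A]$ with $V-F(\mu)\le\bar\eps V$. It is attained by a measure with $f_\mu\le\rme$. For every finite measure $\mu$ on $[-A,A]$,
\begin{equation}\label{eq:gap}
V-F(\mu)=\int\big(\eta(f_\mu)-\eta(f^*)\big)\ge\int f^*\,\eta(f_\mu/f^*).
\end{equation}
\end{lem}
\begin{proof}
The function $m\mapsto F(mP_X)=m(1-\log m+h(Y))$ has maximum $\rme^{h(Y)}$, attained at $m=\rme^{h(Y)}$. This gives the first claim and $F(\mu^*)=V$, hence the equality in \eqref{eq:gap}. The two sides of the inequality differ by $\int U\rmd\mu\ge0$.

By compactness, some $\mu$ maximizes $F$ among measures on $[-A,A]$ with at most $K_\eps(A)$ atoms. Varying a weight shows that $\varphi*\log f_\mu$ vanishes at every atom. We now argue as in \cite[Prop.~1]{WBD}. At a global maximum $y_0$ of $f_\mu$ we have $f_\mu''(y_0)\le0$, so some atom $x$ has $|x-y_0|\le1$. Since $(\log f_\mu)''\ge-1$,
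\[
0=(\varphi*\log f_\mu)(x)\ge\log f_\mu(y_0)-\tfrac12\big(1+(x-y_0)^2\big)\ge\log f_\mu(y_0)-1.\qedhere
\]
\end{proof}

We will combine \eqref{eq:gap} with Taylor's inequality
\begin{equation}\label{eq:quad}
v\,\eta(u/v)\ge(u-v)^2/(2\rme),\qquad 0<u,v\le\rme .
\end{equation}

\subsection{Counting Sign Changes}
Write $\sfZ(g)$ for the number of real zeros of an analytic function $g$, with multiplicity. Write $\sfS(\cdot)$ for the number of sign changes of a function or signed measure. A signed measure whose positive part sits on $N$ points has at most $2N$ sign changes. The Gaussian kernel is variation diminishing \cite{Karlin,Angenent}: for a nonzero signed measure or function $\sigma$ of polynomial growth,
\begin{equation}\label{eq:vd}
\sfS(\varphi_t*\sigma)\le\sfZ(\varphi_t*\sigma)\le\sfS(\sigma).
\end{equation}
The same holds for periodic $\sigma$, with all counts taken cyclically over one period. We need a local version.

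\begin{lem}\label{lem:sturm}
Let $\mu,\mu'$ be tame. Suppose that $g=f_\mu-f_{\mu'}$ takes nonzero values of alternating sign at $y_0<\dots<y_m$, and that $|g(y_0)|,|g(y_m)|\ge\rme^{-s^2}$. Then
\[
m\le2N_\mu([y_0-2s,\,y_m+2s]).
\]
\end{lem}
\begin{proof}
Let $u(t,y)=(\varphi_t*(\mu-\mu'))(y)$, so that $|u|=O(t^{-1/2})$ for $t\le1$. Let $e_i$ be the sign of $g(y_i)$, let $s'=2s-1$, and fix $0<\theta<\frac12\min_i|g(y_i)|$. For $0<i<m$ put $B_i=0$. For $i\in\{0,m\}$ put
\[
B_i(t,y)=M_0\big(\varphi_t(y-y_i-s')+\varphi_t(y-y_i+s')\big),
\]
with an absolute $M_0$ such that $B_i\ge|u|$ on the lines $y=y_i\pm s'$. For large $s$ we have $B_i(1,y_i)\le\frac12\rme^{-s^2}$.

Fix a small $t_0>0$. The function $e_iu-B_i-\theta$ is a bounded solution of the heat equation on $[t_0,1]\times\bbR$ and is positive at $(1,y_i)$. By the maximum principle, the component of its positivity set containing $(1,y_i)$ meets the line $t=t_0$. So a path on which $e_iu>\theta$ joins $(1,y_i)$ to some point $(t_0,x_i)$.

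Consecutive paths are disjoint, so $x_0<\dots<x_m$. The first and last paths cannot cross the lines $y=y_i\pm s'$, so all $x_i$ lie in $[y_0-s',y_m+s']$. Restricting $\mu-\mu'$ to $[y_0-2s,y_m+2s]$ changes each $u(t_0,x_i)$ by less than $\theta$ once $t_0$ is small. Now apply \eqref{eq:vd} to this restriction.
\end{proof}

For any $\xi>0$, let $\Lambda_\xi$ put mass $2\pi/\xi$ at each multiple of $2\pi/\xi$. Poisson summation gives
\begin{equation}\label{eq:theta}
f_{\Lambda_\xi}(y)=1+2\sum_{k\ge1}\rme^{-k^2\xi^2/2}\cos(k\xi y).
\end{equation}

\begin{lem}[Flat outputs need many points]\label{lem:dens}
If $\mu$ is tame and $|f_\mu-1|\le\rme^{-s^2/2}$ on a bounded interval $J$, then $N_\mu(J)\ge s|J|/(2\pi)-O(s^2)$.
\end{lem}
\begin{proof}
By \eqref{eq:theta}, $f_\mu-f_{\Lambda_s}$ alternates in sign at the multiples of $\pi/s$ in $J$, with modulus at least $\frac12\rme^{-s^2/2}$. Apply Lemma~\ref{lem:sturm} to the multiples that are farther than $2s$ from both ends of $J$.
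\end{proof}

The next lemma says that the oscillations of the optimal output grow outward. Let $m^*$ be the number of modes of $f^*$.

\begin{lem}[Nested oscillations]\label{lem:nest}
Let $0<t\le1$ and $G=\varphi_t*\mu^*$. Let $0=y_0<\dots<y_n$ be the nonnegative local extremum points of $G$. Put $y_{n+1}=\infty$, $G(\infty)=0$ and $\cR_j=G([y_{j-1},y_j])$. Then
\[
\cR_1\subset\cR_2\subset\dots\subset\cR_{n+1},\qquad n+1\ge m^*\ge K^*(A)-1.
\]
\end{lem}
\begin{proof}
Interior atoms are multiple zeros of $U$. So \eqref{eq:vd} gives $\sfS(f^*-1)\ge\sfZ(U)\ge2K^*-2$, and hence $m^*\ge K^*-1$. Applying \eqref{eq:vd} to $G'$ shows that $G$, which has $n+1$ modes, has at least $m^*$ of them.

For $\tau>0$, let $\sigma$ be $\mu^*$ shifted right by $\tau$ minus $\mu^*$ shifted left by $\tau$. Put $H=\varphi_t*\sigma$ and $D(x)=U(x-\tau)-U(x+\tau)$. Since the logarithm is increasing, \eqref{eq:vd} gives
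\[
\sfZ(D)\le\sfS(f_\sigma)\le\sfS(H)\le\sfZ(H)\le\sfS(\sigma).
\]
On $|x|\le A-\tau$, we have $D\le0$ at the positive atoms of $\sigma$ and $D\ge0$ at its negative atoms. Moreover, $\sigma\ge0$ on $x>A-\tau$ and $\sigma\le0$ on $x<\tau-A$. An analytic function with weakly alternating signs at $k+1$ points has at least $k$ zeros with multiplicity. Hence $\sfZ(D)\ge\sfS(\sigma)-2$, and so $\sfZ(H)-\sfS(H)\le2$.

Each multiple zero adds at least $2$ to this difference. Since $H$ is odd, it has no multiple zero other than the origin. This holds for every $\tau$, and $G$ is even, so
\begin{equation}\label{eq:inj}
y\mapsto\big(G(y),|G'(y)|\big)\ \text{ is injective on }[0,\infty).
\end{equation}

Let $1\le j<n$. On $[y_{j-1},y_j]$ we can write $|G'|=\gamma(G)$, with $\gamma$ continuous on $\cR_j$ and zero at both ends. Suppose that $G(y_{j+1})\in\cR_j$. By \eqref{eq:inj}, $|G'|<\gamma(G)$ at $y_{j+1}$, and this strict inequality persists for as long as $G$ stays in $\cR_j$. It prevents $G$ from ever reaching an end of $\cR_j$, which contradicts $G(\infty)=0$. Thus $\cR_j\subset\cR_{j+1}$. Finally, $y_n$ is a mode, so $\cR_n\subset[0,G(y_n)]=\cR_{n+1}$.
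\end{proof}

\subsection{Quadrature and Gluing}
The density in Lemma~\ref{lem:dens} is nearly attained by matching trigonometric moments.

\begin{lem}[Quadrature]\label{lem:quadr}
Let $\rho$ be a tame measure on a compact interval $J$ with $|J|\le s^4$. There is a tame measure $\nu$ on $J$ with $N_\nu(J)\le s|J|/(2\pi)+O(s^2)$ and $\|f_\nu-f_\rho\|_\infty\le s^5\rme^{-s^2/2}$.
\end{lem}
\begin{proof}
Let $T=|J|+4s$ and $n=\lceil sT/(2\pi)\rceil$. The real trigonometric polynomials of period $T$ and degree at most $n$ form a Chebyshev system of dimension $2n+1$ on $J$. So some measure $\nu$ on $J$ with at most $n+1$ atoms integrates them exactly as $\rho$ does \cite[Ch.~II]{KS}. By its Fourier series, the $T$-periodization of $f_\nu-f_\rho$ is at most
\[
\frac{2\rho(J)}{T}\sum_{|k|>n}\rme^{-2\pi^2k^2/T^2}=O(s^4\rme^{-s^2/2})
\]
in modulus. In particular $f_\nu=O(1)$, so $\nu$ is tame. Within distance $2s$ of $J$, \eqref{eq:tame} shows that $f_\nu-f_\rho$ differs from its periodization by $O(\rme^{-2s^2})$. Elsewhere it is itself $O(\rme^{-2s^2})$.
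\end{proof}

\begin{lem}\label{lem:cut}
Let $\sigma$ be a tame signed measure and $g=f_\sigma$.
\begin{enumerate}
\item For every $y$, $\ g(y)^2\le O(s)\int_{y-2s}^{y+2s}g^2+\rme^{-3s^2}$.
\item Let $r\ge3$ and $W>0$. Let $\chi(x)$ equal $0$ for $x<-W$, $\int_{-\infty}^x\varphi_{r^2}$ for $|x|\le W$, and $1$ for $x>W$. Then $\Delta:=f_{\chi\sigma}-g\one_{(0,\infty)}$ satisfies
\[
\|\Delta\|_2^2\le2\rme^{2W^2/r^4}\int_{-2W}^{2W}g^2+O\big(r^2\rme^{-W^2/(4r^2)}\big),
\]
and $|\Delta(y)|=O(\rme^{-(|y|-W)^2/2})$ for $|y|\ge W$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\begin{lem}[Gluing]\label{lem:glue}
Let $\mu_1,\mu_2$ be tame, $u\in\bbR$ and $W=3\omega^2$. There is a tame measure $\nu$, equal to $\mu_1$ on $(-\infty,u-W)$ and to $\mu_2$ on $(u+W,\infty)$, such that $N_\nu([u-W,u+W])\le\omega W/\pi+O(\omega^2)$ and
\[
\big\|f_\nu-f_{\mu_1}\one_{(-\infty,u]}-f_{\mu_2}\one_{(u,\infty)}\big\|_2^2=O\Big(\int_{u-2W}^{u+2W}(f_{\mu_1}-f_{\mu_2})^2+\rme^{-\omega^2}\Big).
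\]
\end{lem}
\begin{proof}
Take $u=0$ and use Lemma~\ref{lem:cut} with $\sigma=\mu_2-\mu_1$ and $r=\omega$. It shows that $(1-\chi)\mu_1+\chi\mu_2$ satisfies the displayed bound. Replace the restriction of this measure to $[-W,W]$ by its quadrature with $s=\omega+1$. This gives the stated number of atoms. The output changes by $O(\omega^5\rme^{-\omega^2/2-\omega})$ uniformly, and the change has Gaussian decay outside $[-W,W]$. Its squared $L^2$ norm is therefore $O(\rme^{-\omega^2})$.
\end{proof}

\subsection{Periodic Inputs and the Price of a Mass Point}
Let $d(\xi)$ be the mean of $\eta(f_{\Lambda_\xi})$ over a period. This is the capacity of the Gaussian channel reduced modulo $2\pi/\xi$ \cite{Forney}. By de Bruijn's identity on the circle, $d$ decreases strictly from $\infty$ to $0$. Define $\omega_\eps$ by
\begin{equation}\label{eq:omega}
d(\omega_\eps)=\eps .
\end{equation}
By \eqref{eq:theta}, $d$ is an analytic function of $q=\rme^{-\xi^2/2}$ near $q=0$. It is even, because changing the sign of $q$ shifts \eqref{eq:theta} by half a period. Expanding $\eta$ gives $d=q^2+O(q^4)$, so
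\begin{equation}\label{eq:omegaL}
\omega_\eps^2=L+O(\eps)\qquad(\eps\to0).
\end{equation}

Put $\cH(\mu,I)=\int_I\eta(f_\mu)$ and $\psi(\xi)=1-\rme^{-d(\xi)}$, with $\psi(0)=1$. The mean of $\eta(mf_{\Lambda_\xi})$ is $\eta(m)+md(\xi)$. Its minimum is $\psi(\xi)$, attained at $m=\rme^{-d(\xi)}$.

\begin{lem}\label{lem:circle}
If $\mu$ is a discrete $T$-periodic measure with at most $K$ atoms per period, then $\cH(\mu,[0,T))\ge T\psi(2\pi K/T)$.
\end{lem}
\begin{proof}
Assume $K\ge1$. The functional is continuous in the positions and weights, and by Jensen's inequality it tends to infinity with the mass. So we may take $\mu$ to be a minimizer. It is nonzero because $\psi(2\pi K/T)<1$. Let $x_1<\dots<x_k$ be its atoms in one period.

Stationarity makes each $x_j$ a multiple zero of $U_\mu=\varphi*\log f_\mu$. By \eqref{eq:vd}, $\sfZ(U_\mu)\le\sfS(f_\mu-1)\le2k$. So these zeros are double and there are no others. In particular, $U_\mu$ has one sign.

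Let $\tau$ be the smallest gap between atoms. Let $\sigma$ be $\mu$ minus its right shift by $\tau$, and suppose that $\sigma\ne0$. It has at most $2k-1$ atoms per period, so $D=U_\mu-U_\mu(\cdot-\tau)$ satisfies $\sfZ(D)\le\sfS(f_\sigma)\le2k-1$.

Now consider the cyclic list $x_1<x_1+\tau\le x_2<x_2+\tau\le\cdots$, and suppose that $p$ of its adjacent pairs coincide. Each coincidence is a multiple zero of $D$. At the other $2(k-p)$ points, $D$ is nonzero and alternates in sign. Between two consecutive such points that enclose $i$ coincidences, the number of zeros is odd, hence at least $2i+1$. Thus $\sfZ(D)\ge2k$, and this also holds when $p=k$. This contradiction shows that $\sigma=0$.

Hence $\mu$ is a multiple of a translate of $\Lambda_{2\pi k/T}$. The claim follows because $\psi$ is decreasing.
\end{proof}

From now on $\eps$ is small, and
\[
\omega=\omega_\eps,\qquad W=3\omega^2,\qquad \lambda=-2\pi\psi'(\omega)\asymp\omega\eps .
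\]
Note that $\eps\asymp\rme^{-\omega^2}$ and $\psi(\omega)=\bar\eps$. The expansion in $q$ shows that $\psi$ is convex on some half-line $[\xi_0,\infty)$. On $[0,\xi_0]$, its tangent at $\omega$ is $O(\omega^2\eps)$, which is less than $\psi(\xi_0)$. Therefore
\begin{equation}\label{eq:tangent}
\psi(\xi)\ge\bar\eps-\frac{\lambda}{2\pi}(\xi-\omega)\qquad\text{for all }\xi\ge0 .
\end{equation}
Thus $\lambda$ plays the role of the price of one mass point. We now carry this inequality from the circle to an arbitrary interval.

\begin{prop}\label{prop:bulk}
For every tame $\mu$ and every bounded interval $I$,
\[
\cE(I):=\cH(\mu,I)-\bar\eps|I|+\lambda\Big(N_\mu(I)-\frac{\omega|I|}{2\pi}\Big)\ge-O(\lambda\omega^2).
\]
\end{prop}
\begin{proof}
Assume $N_\mu(I)<\infty$. The quantity $\cE$ is additive over disjoint intervals.

\emph{Short intervals.} We claim that
\begin{equation}\label{eq:short}
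\cE(J)\ge\tfrac12\cH(\mu,J)-O(\lambda\omega^2)\qquad\text{if }|J|\le4W .
\end{equation}
The negative terms of $\cE(J)$ are $O(\omega^4\eps)$, so this is clear when $\cH(\mu,J)\ge\omega^5\eps$. Otherwise, Lemma~\ref{lem:cut} gives $(f_\mu-1)^2=O(\omega^6\eps)\le\rme^{-(\omega-1)^2}$ at the points of $J$ farther than $2\omega$ from its ends. Lemma~\ref{lem:dens} with $s=\omega-1$ then yields $N_\mu(J)\ge\omega|J|/(2\pi)-O(\omega^2)$, and \eqref{eq:short} follows.

\emph{Long intervals.} Split $I$ into blocks of length $4W$ and one shorter remainder, which is covered by \eqref{eq:short}. Discard blocks from either end for as long as they have $\cE\ge0$. If at most two blocks survive, \eqref{eq:short} finishes the proof. Otherwise, let $u<u'$ be the centers of the first and last surviving blocks, and let $T=u'-u\ge8W$. Both blocks have $\cE<0$, so \eqref{eq:short} gives $\cH=O(\lambda\omega^2)$ on each.

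Apply Lemma~\ref{lem:glue} at $u$, with $\mu_2=\mu$ and with $\mu_1$ the left shift of $\mu$ by $T$. The resulting $\nu$ has $\cH(\nu,[u-2W,u+2W])=O(\lambda\omega^2)$. Let $\tilde\nu$ be the $T$-periodic measure that equals $\nu$ on $[u-T/2,u+T/2)$. It equals $\mu$ on $I'=(u+W,u'-W)$. By \eqref{eq:local},
\[
\cH(\tilde\nu,[0,T))\le\cH(\mu,I')+O(\lambda\omega^2),\qquad
N_{\tilde\nu}([0,T))\le N_\mu(I')+\frac{\omega W}{\pi}+O(\omega^2).
\]
Lemma~\ref{lem:circle} and \eqref{eq:tangent} give
\[
\cH(\tilde\nu,[0,T))-\bar\eps T+\lambda\Big(N_{\tilde\nu}([0,T))-\frac{\omega T}{2\pi}\Big)\ge0 .
\]
Since $T=|I'|+2W$, we obtain $\cE(I')\ge-O(\lambda\omega^2)$. What is left of the surviving blocks consists of two intervals of length $3W$, to which \eqref{eq:short} applies.
\end{proof}

\section{Main Result}\label{sec:main}

\subsection{Two Stability Properties of the Optimal Output}
In this section $A\ge1$. We first record that $f^*$ can be flat near the origin only at height $1$. For small $\theta$,
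\begin{equation}\label{eq:level}
\osc_{[-s,s]}f^*\le\theta\quad\Longrightarrow\quad|f^*-1|=O(\theta+\rme^{-s^2/3})\ \text{ on }[-s,s].
\end{equation}
Indeed, $\mu^*$ is tame and $f^*(0)\ge\rme^{-2}$, so there is an atom $x_0=O(1)$. Since $|\log f^*(y)|=O(1+y^2)$, we get $0=U(x_0)=\log f^*(0)+O(\theta+\rme^{-s^2/3})$.

The first property says that flatness at the center passes to larger amplitudes.

\begin{prop}[Stretching]\label{prop:stretch}
Suppose that $|f_A^*-1|\le\rme^{-s^2}$ on $[-s,s]$. Then $s\le2A$. For $B\ge s$, let $\tilde f(y)=1$ if $|y|\le B$ and $\tilde f(y)=f^*_A(|y|-B)$ otherwise. Then
\[
\|f^*_{A+B}-\tilde f\|_\infty\le\rme^{-cs^2}.
\]
\end{prop}
\begin{proof}
Property 3 of Proposition~\ref{prop:known} gives $s\le A+2$, and hence $s\le2A$ because $s$ is large. Note that
\[
\int\tilde f=\int(\tilde f-\tilde f\log\tilde f)=V_A+2B.
\]
Apply Lemma~\ref{lem:cut} to $\sigma=\mu_A^*-\ell$, with $r=3$ and with $s/2$ in place of $W$. Its two bounds on $\Delta$ give $\int|\Delta|^{1/2}\le\rme^{-cs^2}$. Let $\nu$ be the sum of $\ell$, the right shift of $\chi\sigma$ by $B$, and the mirror image of that shift. Then $\nu$ is a tame nonnegative measure on $[-A-B,A+B]$, and $f_\nu(y)=\tilde f(y)+\Delta(y-B)+\Delta(-y-B)$. The H\"older bound on $\eta$ gives
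\begin{equation}\label{eq:primal}
V_{A+B}\ge F(\nu)\ge V_A+2B-\rme^{-cs^2}.
\end{equation}

Next let $U_+(x)=\int_0^\infty\varphi(y-x)\log f_A^*(y)\,\rmd y$. For $x\le0$,
\[
|U_+(x)|\le\rme^{-x^2/2}\int_0^\infty\varphi\,|\log f_A^*|\le\rme^{-x^2/2-cs^2}.
\]
For $0\le x\le A$ we have $U_+(x)+U_+(-x)=U_A(x)\ge0$. So $U_+(x)\ge-\rme^{-x^2/2-cs^2}$ for all $x\le A$. Now $(\varphi*\log\tilde f)(x)=U_+(x-B)+U_+(-x-B)$, and $\mu^*_{A+B}$ is tame. Together with \eqref{eq:primal}, this yields
\[
\int\tilde f\,\eta(f^*_{A+B}/\tilde f)=V_A+2B-V_{A+B}-\int(\varphi*\log\tilde f)\,\rmd\mu^*_{A+B}\le\rme^{-cs^2}.
\]
By \eqref{eq:quad}, $\|f^*_{A+B}-\tilde f\|_2\le\rme^{-cs^2}$. This difference has derivative $O(1)$ away from $\pm B$, so the uniform bound follows with a smaller $c$.
\end{proof}

The second property says that the outer mass points of $\mu^*$ cannot be thinned out. Put
\[
\delta=\omega^4\rme^{-\omega^2/2},\qquad\omega_\pm=\sqrt{\omega^2\pm30\log\omega}.
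\]
By Property 4, there is an absolute $M\ge2$ such that, whenever $A\ge2M\omega^3$, both the supremum and the integral of $|f^*-1|$ over $|y|\le A-(M-1)\omega^3$ are at most $\rme^{-2\omega^2}$. Define
\begin{gather*}
a=\begin{cases}A-M\omega^3,&A\ge2M\omega^3,\\0,&\text{otherwise,}\end{cases}
\qquad b=\max\{y\in[0,A]:\osc_{[0,y]}f^*\le4\delta\},\\
\Gamma(A)=N^*(|x|>b+2\omega)+\frac{\omega b}{\pi}.
\end{gather*}
If $a>0$, then $b\ge a+\omega^3$. In all cases,
\begin{equation}\label{eq:layer}
A-a=O(\omega^3),\qquad|\omega_\pm-\omega|\,(A-a)=O(\omega^2\log\omega).
\end{equation}
By \eqref{eq:level},
\begin{equation}\label{eq:flatb}
|f^*-1|=O(\delta)\ \text{ on }[-b,b]\qquad\text{if }b\ge3\omega .
\end{equation}

\begin{prop}[Rigidity]\label{prop:rigid}
Let $\nu$ be tame, with $|f_\nu-f^*|\le\delta$ on $|y|\ge a$. For every $t\in[a,A]$,
\[
N_\nu(|x|>t)+\frac{\omega t}{\pi}\ge\Gamma(A)-O(\omega^2\log\omega).
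\]
\end{prop}
\begin{proof}
Replace the restrictions of $\nu$ to $(a,t]$ and $[-t,-a)$ by their quadratures with $s=\omega_+$. The new measure $\rho$ has $|f_\rho-f^*|\le\frac32\delta$ on $|y|\ge a$. By \eqref{eq:layer},
\[
N_\rho(|x|>a)\le N_\nu(|x|>t)+\frac{\omega(t-a)}{\pi}+O(\omega^2\log\omega).
\]
The set $\{|x|\ge b-2\omega\}$ is contained in $\{|x|>a\}\cup\{0\}$. It therefore suffices to prove
\begin{align}
N_\rho(a<|x|<b-2\omega)&\ge\frac{\omega(b-a)}{\pi}-O(\omega^2\log\omega),\label{eq:mid}\\
N_\rho(|x|\ge b-2\omega)&\ge N^*(|x|>b+2\omega)-3.\label{eq:outer}
\end{align}

The bound \eqref{eq:mid} is trivial if $b<3\omega$. Otherwise \eqref{eq:flatb} gives $|f_\rho-1|=O(\delta)\le\rme^{-\omega_-^2/2}$ on $a\le|y|\le b$, and Lemma~\ref{lem:dens} and \eqref{eq:layer} apply.

The bound \eqref{eq:outer} is trivial if $b=A$, so let $b<A$. Use the notation of Lemma~\ref{lem:nest} with $G=f^*$, and choose $k$ with $y_{k-1}<b\le y_k$. By nesting and the maximality of $b$, the interval $\cR=f^*([0,b])$ has length $4\delta$, has endpoints $f^*(y_{k-1})$ and $f^*(b)$, and lies in $\cR_k$.

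Suppose $k\ge2$, and let $v$ be interior to $\cR_1\subset\cR$. Then $f^*-v$ alternates in sign at $-b,-y_{k-1},\dots,y_{k-1},b$. Its modulus is at least $2\delta$ either at $\pm b$ or at $\pm y_{k-1}$. In the latter case drop $\pm b$ from the list. Lemma~\ref{lem:sturm}, with $\mu'=v\ell$ and $s=\omega$, gives
\[
N^*(|x|\le b+2\omega)\ge k-1 .
\]
This also holds when $k=1$. Since $n\ge K^*-2$, it follows that
\begin{equation}\label{eq:nk}
n-k\ge N^*(|x|>b+2\omega)-3.
\end{equation}

We may assume $n>k$. Now let $v$ be the midpoint of $\cR$. By nesting, $f^*-v$ alternates in sign at $y_k,\dots,y_n$ with modulus at least $2\delta$. So $f_\rho-v$ alternates there, and at the mirror points, with modulus at least $\delta/2$. If $b>2\omega$, apply Lemma~\ref{lem:sturm} to each side separately. If $b\le2\omega$, apply it to the single list $-y_n,\dots,-y_{k+1},y_k,\dots,y_n$. Either way, $N_\rho(|x|\ge b-2\omega)\ge n-k$. With \eqref{eq:nk}, this proves \eqref{eq:outer}.
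\end{proof}

\subsection{Bounds}
With $\omega_\eps$ from \eqref{eq:omega}, define
\begin{equation}\label{eq:Psi}
\Psi_\eps(A)=\min_{0\le t\le A}\Big\{\big|\supp(P_{X^*})\setminus[-t,t]\big|+\frac{\omega_\eps t}{\pi}\Big\}.
\end{equation}
Up to rounding, the expression in braces counts a constellation that keeps the optimal points outside $[-t,t]$ and uses spacing $2\pi/\omega_\eps$ inside.

\begin{thm}\label{thm:main}
Let $L=\log(1/\eps)$. There are absolute constants $\eps_0,c_0,c_1>0$ for which the following statements hold.
\begin{enumerate}
\item \emph{General small gap.} For all $A\ge1$ and $0<\eps\le\eps_0$,
\begin{equation}\label{eq:main1}
|K_\eps(A)-\Psi_\eps(A)|\le c_0L\log L .
\end{equation}
\item \emph{Second-order term.} As $\eps\to0$, uniformly over $A\ge\frac{2}{3\pi}L^{3/2}$,
\begin{equation}\label{eq:main2}
K_\eps(A)=\frac{A\,\omega_\eps}{\pi}-\frac{L^2}{6\pi^2}+o(L^2).
\end{equation}
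In particular, for fixed $\beta\ge1$ and $A\to\infty$,
\begin{equation}\label{eq:main2b}
K_{A^{-\beta}}(A)=\frac{A}{\pi}\sqrt{\beta\log A}-\frac{\beta^2}{6\pi^2}\log^2A+o(\log^2A).
\end{equation}
\item \emph{Exponential gap.} For all $A\ge1$ and $0<\eps\le\exp(-c_1A^{2/3})$,
\begin{equation}\label{eq:main3}
K^*(A)-1\le K_\eps(A)\le K^*(A).
\end{equation}
In particular, \eqref{eq:main3} holds for $\eps=\rme^{-A}$ and all large $A$.
\end{enumerate}
\end{thm}

Some comments on the statement follow.
\begin{itemize}
\item The error in \eqref{eq:main1} does not depend on $A$. For a polynomial gap it is $O(\log A\log\log A)$, whereas the upper and lower bounds behind \eqref{eq:BD} differ by a multiple of $A\sqrt{\log A}$.
\item The negative term in \eqref{eq:main2} comes from two boundary layers of width about $\frac{2}{3\pi}L^{3/2}$. In them, the exact optimizer is sparser than the grid of spacing $2\pi/\omega_\eps$.
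\item The $-1$ in \eqref{eq:main3} cannot be removed. By \cite[Thm.~1.1]{Fan}, $K^*$ increases by one immediately after each of an unbounded sequence of thresholds. Just past a threshold, the previous optimizer is still within $\rme^{-A}$ of capacity, because $C$ is continuous.
\item Part 1 does not use the counting law (Property 5). Part 2 does, and Part 3 uses only its consequence $K^*(A)=O(A^{4/3})$. We have not computed the constants $\eps_0,c_0,c_1$.
\end{itemize}

For Part 1 we may replace $\Psi_\eps$ by $\Gamma$, because
\begin{equation}\label{eq:PsiGamma}
\Psi_\eps(A)=\Gamma(A)+O(\omega^2\log\omega).
\end{equation}
The upper bound here follows by taking $t=\min\{b+2\omega,A\}$ in \eqref{eq:Psi}. For the lower bound, Proposition~\ref{prop:rigid} with $\nu=\mu^*$ handles $t\ge a$. For $t<a$, Lemma~\ref{lem:dens} gives $N^*(t<|x|\le a)\ge\omega(a-t)/\pi-O(\omega^2)$, which reduces this case to $t=a$.

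\subsection{Achievability}
We show that $K_\eps(A)\le\Gamma(A)+O(\omega^2\log\omega)$ by modifying $\mu^*$ in three steps.

\emph{Step 1: a grid in the center.} We construct a tame measure $\mu_1$ and a number $a'\ge a$ such that $\mu_1=\mu^*$ on $|x|>a'$ and
\begin{equation}\label{eq:step1}
N_{\mu_1}(|x|\le a')\le\frac{\omega a'}{\pi}+O(\omega^2),\qquad V-F(\mu_1)\le\bar\eps V-\eps .
\end{equation}
In addition, $f_{\mu_1}$ will satisfy the bound \eqref{eq:flatb}. If $a=0$, take $\mu_1=\mu^*$ and $a'=0$; this works because $V\ge2$.

If $a>0$, let $a'=a+W$. Use Lemma~\ref{lem:glue} at $u=a$ to glue $\rme^{-\eps}\Lambda_\omega$ on the left to $\mu^*$ on the right. Let $\mu_1$ be the symmetric measure that agrees with the result on $[0,\infty)$. The count in \eqref{eq:step1} is immediate.

Both glued outputs are within $O(\sqrt\eps)$ of $1$ on $[a-2W,a+2W]$. So this interval and its mirror image contribute $O(\omega^2\eps)$ to $\int\eta(f_{\mu_1})$. The mean of $\eta(\rme^{-\eps}f_{\Lambda_\omega})$ is $\bar\eps$. By \eqref{eq:gap} and \eqref{eq:local},
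\[
V-F(\mu_1)\le2a\bar\eps+O(\omega^2\eps).
\]
This is at most $\bar\eps V-\eps$, since $V\ge2a+2M\omega^3$. Finally, $|f_{\mu_1}-1|=O(\delta)$ on $[-b,b]$. This follows from the first part of Lemma~\ref{lem:cut} within $2W-2\omega$ of $\pm a$, and from \eqref{eq:tame}, \eqref{eq:theta} and \eqref{eq:flatb} elsewhere.

\emph{Step 2: the rest of the flat region.} If $b>3\omega$, replace the restriction of $\mu_1$ to each half of $\{a'<|x|\le b-3\omega\}$ by its quadrature with $s=\omega_+$. By \eqref{eq:layer}, this uses at most $\omega(b-a')/\pi+O(\omega^2\log\omega)$ atoms.

The output changes by $O(\omega^{-10}\rme^{-\omega^2/2})$ uniformly, and by $O(\omega^{-7}\rme^{-\omega^2/2})$ in $L^1$. On $[-b,b]$, the old and new outputs are within $O(\delta)$ of $1$, where $|\eta'|=O(\delta)$. Outside $[-b,b]$ we use \eqref{eq:local} with $s=3\omega$. So $F$ changes by
\[
O\big(\delta\,\omega^{-7}\rme^{-\omega^2/2}+\rme^{-9\omega^2/4}\big)=o(\eps).
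\]

\emph{Step 3: the edge of the flat region.} The set $\{b-3\omega<|x|\le\min(b+2\omega,A)\}$ consists of at most two intervals of length $O(\omega)$. Replace the measure on each by its quadrature with $s=3\omega$. This uses $O(\omega^2)$ atoms and changes the output by $O(\rme^{-4\omega^2})$. By the H\"older bound on $\eta$ and \eqref{eq:local}, $F$ changes by $o(\eps)$.

The final measure is supported in $[-A,A]$, satisfies $V-F\le\bar\eps V$, and has at most $\Gamma(A)+O(\omega^2\log\omega)$ atoms. Lemma~\ref{lem:unnorm} completes the argument.

\subsection{Converse}
Let $\mu$ be the measure with $K_\eps(A)$ atoms given by Lemma~\ref{lem:unnorm}. Let $I=\{|y|<a-2\omega\}$, which is empty if $a=0$, and put
\[
Q=\int_{\bbR\setminus I}(f_\mu-f^*)^2 .
\]
On $I$ we have
\[
f^*\eta(f_\mu/f^*)=\eta(f_\mu)-f_\mu\log f^*+f^*-1=\eta(f_\mu)+O(|f^*-1|).
\]
So \eqref{eq:gap}, \eqref{eq:quad} and the choice of $M$ give
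\[
\cH(\mu,I)+\frac{Q}{2\rme}\le\bar\eps V+O(\rme^{-2\omega^2})\le\bar\eps|I|+O(\omega^3\eps).
\]
Since $\omega^3\eps\asymp\lambda\omega^2$, Proposition~\ref{prop:bulk} yields
\begin{equation}\label{eq:conv}
N_\mu(I)\ge\frac{\omega a}{\pi}+\frac{Q}{2\rme\lambda}-O(\omega^2).
\end{equation}

\emph{Case $Q\ge\lambda\omega^5$.} By \eqref{eq:layer}, the right side of \eqref{eq:conv} exceeds $\omega A/\pi$. This is at least $\Psi_\eps(A)$, as $t=A$ shows.

\emph{Case $Q<\lambda\omega^5$.} Lemma~\ref{lem:cut} gives $(f_\mu-f^*)^2=O(\omega^7\eps)\le\delta^2$ on $|y|\ge a$. Proposition~\ref{prop:rigid} with $t=a$, together with \eqref{eq:conv}, gives
\[
K_\eps(A)\ge N_\mu(I)+N_\mu(|x|>a)\ge\Gamma(A)-O(\omega^2\log\omega).
\]
In view of \eqref{eq:PsiGamma} and \eqref{eq:omegaL}, Part 1 of Theorem~\ref{thm:main} is proved.

\subsection{The Second-Order Term}
The error in the counting law is $o(A^{4/3})$, which is useful here only when $A=O(\omega^3)$. We therefore treat that range first and then reduce all larger amplitudes to it.

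Let $A_0=M_1\omega^3$, where $M_1\ge2M$ is an absolute constant. By Property 4, Proposition~\ref{prop:stretch} applies at amplitude $A_0$ with $s^2=cA_0^{2/3}$. If $M_1$ is large enough, it gives
\begin{equation}\label{eq:same}
|f_A^*(y+A-A_0)-f^*_{A_0}(y)|\le\rme^{-\omega^2}\qquad(y>0,\ A\ge2A_0).
\end{equation}

\emph{Case $\frac2{3\pi}L^{3/2}\le A\le2A_0$.} Put $t=A-z$ in \eqref{eq:Psi}. Property 5 gives, uniformly in this range,
\begin{equation}\label{eq:legendre}
\Psi_\eps(A)-\frac{\omega A}{\pi}=\min_{0\le z\le A}\Big\{\kappa z^{4/3}-\frac{\omega z}{\pi}\Big\}+o(\omega^4)=-\frac{\omega^4}{6\pi^2}+o(\omega^4).
\end{equation}
Indeed, the minimum over all $z\ge0$ equals $-\omega^4/(6\pi^2)$. It is attained at $z=2\omega^3/(3\pi)$, which is at most $A+o(1)$ by \eqref{eq:omegaL}.

\emph{Case $A>2A_0$.} Let $(A_1,A_2)$ be either ordering of $A$ and $A_0$, and let $a_i,b_i$ be the values of $a,b$ at amplitude $A_i$. Take the parts of $\mu^*_{A_2}$ at distance less than $2M\omega^3$ from $\pm A_2$, and translate them so that $\pm A_2$ moves to $\pm A_1$. Call the result $\nu$. By \eqref{eq:same} and \eqref{eq:tame}, $|f_\nu-f^*_{A_1}|\le\delta$ on $|y|\ge a_1$.

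Apply Proposition~\ref{prop:rigid} at amplitude $A_1$ with
\[
t=\min\{b_2+2\omega,A_2\}+A_1-A_2\in[a_1,A_1].
\]
Since $N_\nu(|x|>t)=N^*_{A_2}(|x|>b_2+2\omega)$, we get
\[
\Gamma(A_2)-\frac{\omega A_2}{\pi}\ge\Gamma(A_1)-\frac{\omega A_1}{\pi}-O(\omega^2\log\omega).
\]
Using both orderings and \eqref{eq:PsiGamma}, we see that $\Psi_\eps(A)-\omega A/\pi$ is within $O(\omega^2\log\omega)$ of its value at $A_0$. That value is given by \eqref{eq:legendre}.

In both cases, Part 1 and \eqref{eq:omegaL} now give \eqref{eq:main2}. If $\eps=A^{-\beta}$ with $\beta\ge1$, then \eqref{eq:omegaL} gives $A\omega_\eps=A\sqrt{\beta\log A}+O(1)$. This proves \eqref{eq:main2b}, and with it Part 2.

\subsection{The Exponential Gap}
The upper bound in \eqref{eq:main3} is trivial. By Lemma~\ref{lem:nest}, it suffices to show that $K_\eps(A)\ge m^*$. Suppose instead that $K_\eps(A)<m^*$, where $L\ge c_1A^{2/3}$ and $c_1$ is large. Then $L$ is large and $A\le L^{3/2}$. None of the constants below depends on $c_1$. We show that $f^*$ must be extremely flat near the origin, and that this forces too many mass points at amplitude $3A$.

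\emph{Step 1: closeness at lower noise levels.} Let $\mu$ be as in Lemma~\ref{lem:unnorm} and $\sigma=\mu-\mu^*$. Its Fourier transform satisfies $|\hat\sigma|=O(A)$. By \eqref{eq:gap}, \eqref{eq:quad} and Plancherel's theorem, $\int|\hat\sigma|^2\rme^{-\xi^2}\rmd\xi=O(A\eps)$. Split the next integral at $\xi^2=L$ and use Cauchy--Schwarz on the inner part. For $t\in[\frac12,1]$,
\[
\|\varphi_t*\sigma\|_\infty\le\int|\hat\sigma(\xi)|\rme^{-\xi^2/4}\rmd\xi=O\big(\sqrt{A\eps}\,L^{1/4}\rme^{L/4}+A\rme^{-L/4}\big)\le\theta:=\eps^{1/5}.
\]

\emph{Step 2: small curvature at the origin.} Fix $t\in[\frac12,1]$ and apply Lemma~\ref{lem:nest} to $G_t=\varphi_t*\mu^*$. Suppose that $|\cR_1|>2\theta$, and let $v$ be the midpoint of $\cR_1$. By nesting, $G_t-v$ alternates in sign at $-\infty,-y_n,\dots,y_n,\infty$ with modulus greater than $\theta$. Then $\varphi_t*(\mu-v\ell)$ has at least $2n+2\ge2m^*$ sign changes. This contradicts \eqref{eq:vd}, since $\mu$ has fewer than $m^*$ atoms.

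Hence $|\cR_1|\le2\theta$. As $\max G_t\ge\max f^*\ge\rme^{-2}$, the point $y_1$ is finite. We have $G_t'(0)=G_t'(y_1)=0$ and $G_t'''=O(1)$. Use Rolle's theorem if $y_1\le\theta^{1/3}$, and Taylor's formula on $[0,\theta^{1/3}]$ otherwise. In both cases,
\[
|G_t''(0)|=O(\theta^{1/3}),\qquad\tfrac12\le t\le1 .
\]

\emph{Step 3: flatness on an interval.} Since $\mu^*$ is tame, $\zeta(t)=G_t''(0)$ is holomorphic and $O(1)$ on the disc $|t-1|<\frac34$. By the two-constants theorem, $|\zeta|\le\eps^c$ on $|t-1|\le\frac12$. The heat equation and Cauchy's estimates give
\[
|(f^*)^{(2k+2)}(0)|=2^k|\zeta^{(k)}(1)|\le4^kk!\,\eps^c .
\]
The function $f^*$ is even and entire, and $(2k)!\ge2^k(k!)^2$. So its Taylor series gives $|(f^*)''(y)|\le\eps^c\rme^{2y^2}$. Integrate twice and use \eqref{eq:level}. We obtain an absolute $c_2>0$ such that
\[
|f^*-1|\le\rme^{-s^2}\ \text{ on }[-s,s],\qquad s=c_2\sqrt L .
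\]

\emph{Step 4: contradiction.} Proposition~\ref{prop:stretch} gives $s\le2A$. With $B=2A$, it also gives $|f^*_{3A}-1|\le\rme^{-cs^2}$ on $[-2A,2A]$. Apply Lemma~\ref{lem:dens} with parameter $c_3s$, where $c_3$ is a small absolute constant. Since $s\le2A$,
\[
K^*(3A)\ge\frac{2c_3sA}{\pi}-O(c_3^2s^2)\ge cA\sqrt L\ge c\sqrt{c_1}\,A^{4/3}.
\]
But $K^*(3A)=O(A^{4/3})$ by \eqref{eq:43}. This is a contradiction when $c_1$ is large, and the proof of Theorem~\ref{thm:main} is complete. \hfill$\square$

\section{Conclusions}\label{sec:concl}
For small $\eps$, the least size of an $\eps$-capacity-achieving input is, up to $O(L\log L)$ points, that of a constellation which follows the exact optimizer near the endpoints and is equally spaced in between. Combined with the counting law for the optimizer, this gives the first two terms of $K_\eps(A)$ for polynomial gaps. Once $\eps\le\exp(-c_1A^{2/3})$, tolerating the gap saves at most one mass point.

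Two questions remain. We do not know whether the error in \eqref{eq:main1} can be made bounded. Also, \eqref{eq:main2} meets \eqref{eq:43} at $L=(3\pi A/2)^{2/3}$. This suggests that, for large $A$, any $c_1>(3\pi/2)^{2/3}$ is admissible in Part 3, but we have not proved it.

\appendices
\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
Both parts use the following observation. Let $\alpha\ge1$ and $q(z)=g(z)\rme^{-z^2/(2\alpha^2)}$. By \eqref{eq:tame}, $|q(y+iv)|=O(\rme^{v^2-y^2/(2\alpha^2)})$. Moving the Fourier integral to the line $v=-\xi/2$ gives
\begin{equation}\label{eq:qhat}
|\hat q(\xi)|=O(\alpha\,\rme^{-\xi^2/4}).
\end{equation}

\subsection{Proof of Part 1}
Translate so that $y=0$, and take $\alpha=1$. Split the inversion integral for $q(0)=g(0)$ at $|\xi|=3s$. Cauchy--Schwarz and \eqref{eq:qhat} give $|g(0)|=O(\sqrt s\,\|q\|_2+\rme^{-9s^2/4})$. The claim follows from $\|q\|_2^2\le\int_{-2s}^{2s}g^2+O(\rme^{-4s^2})$.

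\subsection{Proof of Part 2}
The pointwise bound follows from \eqref{eq:tame}, because $\Delta=f_{\chi\sigma}$ on $y<0$ and $\Delta=-f_{(1-\chi)\sigma}$ on $y>0$.

Let $\chi_0(x)=\int_0^\infty\varphi_{r^2}(x-w)\,\rmd w$ be the untruncated cutoff, and let $\Delta_0$ be the corresponding error. The signed measure $(\chi-\chi_0)\sigma$ has total variation $O(r\rme^{-W^2/(2r^2)})$. So $\|\Delta-\Delta_0\|_2^2=O(r^2\rme^{-W^2/r^2})$, and it remains to bound $\Delta_0$.

Put $R^2=1+r^2$ and $p=\varphi_{1-1/R^2}*\sigma$. The product formula for Gaussian densities gives
\[
f_{\chi_0\sigma}(y)=\int_{-y}^\infty\varphi_{R^2}(v)\,p(y+v/R^2)\,\rmd v ,
\]
and $g(y)$ is the same integral over all of $\bbR$. So $\pm\Delta_0(y)$ is this integral over a half-line at distance $|y|$ from the origin. By Cauchy--Schwarz,
\[
\Delta_0(y)^2\le\rme^{-y^2/(2R^2)}\,\bbE\big[p(y+Z/R)^2\big],
\qquad\text{and hence}\qquad
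\|\Delta_0\|_2^2\le\int p(y)^2\rme^{-y^2/(4R^2)}\rmd y .
\]

Take $\alpha=2R$. We have $p(y)=\bbE[g(y+iZ/R)]$ and $|g(y+iv)|\rme^{-y^2/(8R^2)}\le|q(y+iv)|$. Jensen's inequality and Plancherel's theorem therefore give
\[
\|\Delta_0\|_2^2\le\bbE\int|q(y+iZ/R)|^2\rmd y=\frac1{2\pi}\int|\hat q(\xi)|^2\rme^{2\xi^2/R^2}\rmd\xi .
\]
By \eqref{eq:qhat} and $R^2\ge10$, the range $|\xi|>W/r$ contributes $O(r^2\rme^{-W^2/(4r^2)})$. The remaining range contributes at most
\[
\rme^{2W^2/r^4}\|q\|_2^2\le\rme^{2W^2/r^4}\Big(\int_{-2W}^{2W}g^2+O\big(r\rme^{-W^2/R^2}\big)\Big).
\]
Since $2/r^4-1/R^2\le-1/(4r^2)$ for $r\ge3$, the stated bound follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, no.~3, pp.~203--219, 1971.
\bibitem{BD} L.~Barletta and A.~Dytso, ``Support size of $\eps$-capacity-achieving inputs for the amplitude-constrained AWGN channel,'' arXiv:2604.14915, 2026.
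\bibitem{Shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 623--656, 1948.
\bibitem{DYPS} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp.~2006--2022, 2020.
\bibitem{WBD} H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.
\bibitem{Mattingly} H.~H. Mattingly, M.~K. Transtrum, M.~C. Abbott, and B.~B. Machta, ``Maximizing the information learned from finite data selects a simple model,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~115, no.~8, pp.~1760--1765, 2018.
\bibitem{AM} M.~C. Abbott and B.~B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, vol.~176, no.~1, pp.~214--227, 2019.
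\bibitem{FBD} I~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.
\bibitem{Li} L.~Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{Fan} L.~Fan, J.~Zou, J.~Gao, and J.~Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.
\bibitem{MWY} Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.
\bibitem{Zhang} Z.~Zhang, ``Discrete noninformative priors,'' Ph.D. dissertation, Yale University, 1994.
\bibitem{Zhen} A.~A. Zhensykbaev, ``Monosplines of minimal norm and the best quadrature formulae,'' \emph{Russian Math. Surveys}, vol.~36, no.~4, pp.~121--180, 1981.
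\bibitem{Angenent} S.~Angenent, ``The zero set of a solution of a parabolic equation,'' \emph{J. Reine Angew. Math.}, vol.~390, pp.~79--96, 1988.
\bibitem{McK} A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004, p.~348.
\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.
\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Forney} G.~D. Forney, M.~D. Trott, and S.-Y. Chung, ``Sphere-bound-achieving coset codes and multilevel coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~3, pp.~820--850, 2000.
\end{thebibliography}

\end{document}
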